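\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dirac}{\boldsymbol{\delta}}

\title{Condition Number of the L\'evy Score Probability Flow:\\ Polynomial Bounds and a Sharp Threshold at $\alpha=1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The L\'evy score replaces a jump process by an ordinary differential equation with the same marginal laws. Gronwall's inequality bounds the sensitivity of this equation by a factor exponential in the inverse resolution, and for the reversed Gaussian flow such a factor is unavoidable. We show that jumps can remove it. For nonlinear L\'evy--Fokker--Planck equations on the torus, with smooth drift and interaction and isotropic stable-like noise of index $\alpha\in[1,2)$, the flow maps between times in $[\delta,1]$ are bi-Lipschitz with constant $\delta^{-C}$, uniformly over all initial probability measures. The threshold is sharp. For stable noise with $\alpha<1$ in dimension $d\ge2$, the logarithm of the optimal constant is of order $\delta^{-(1-\alpha)/(2\alpha)}$, even when the sensitivity is averaged over particles. With a Brownian component, jumps of any positive index give a quasi-polynomial constant, whereas Gaussian compound Poisson jumps give $\exp(\delta^{-d/2+o(1)})$. As a consequence, for $\alpha\in[1,2)$ the score error, the time step and the self-consistent training loss control every trajectory, in both time directions, with polynomial constants.
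\end{abstract}

\section{Introduction}

A Markov process can often be replaced by a deterministic motion that has the same law at each time. For a diffusion, the velocity of this \emph{probability flow} is built from the score $\nabla\log p_t$ \cite{BV}. Huang, Liu and Zhou \cite{HLZ} identified the corresponding object for jump processes, the \emph{L\'evy score}. Jumps with a symmetric L\'evy measure $\nu$ contribute the velocity
\begin{equation}\label{intro}
\frac1{p_t(x)}\int_{\R^d}\int_0^1 r\,p_t(x-\lambda r)\d\lambda\,\nu(\mathrm{d}r).
\end{equation}
Run forward, the flow is a particle method for the L\'evy--Fokker--Planck equation. Run backward, it is a generative sampler, and for stable noise it is the sampler of \cite{Yoon}.

In both uses the velocity is learned and time is discretized, so accuracy depends on how much the flow amplifies a perturbation. The trajectory estimate of \cite{HLZ} assumes that the density is bounded above and below, and its constant is exponential in the Lipschitz constant of the velocity. This is most restrictive when jumps matter most. A jump crosses a nearly empty region at once, whereas the flow must carry the same mass through that region at a speed inversely proportional to the density. One might therefore expect jumps to make the flow less stable.

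This paper determines when that expectation is right. Let $\Lambda(\delta)$ be the largest Lipschitz constant of a forward or backward flow map between two times in $[\delta,1]$, over \emph{all} initial laws at time $0$. In generative modeling, $\delta$ is the early stopping time. For $d\ge2$, zero drift and $\delta\to0$, the answer is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Noise & $\log\Lambda(\delta)$ & Reference\\
\hline
Brownian (classical) & $\asymp\delta^{-1}$ & Example \ref{ex:B}\\
$\alpha$-stable, $1\le\alpha<2$ & $\asymp\log(1/\delta)$ & Theorem \ref{th:up}, Example \ref{ex:S}\\
$\alpha$-stable, $0<\alpha<1$ & $\asymp\delta^{-(1-\alpha)/(2\alpha)}$ & Theorems \ref{th:up}, \ref{th:low}\\
Brownian $+$ $\alpha$-stable, $0<\alpha<2$ & $O(\log^2(1/\delta))$ & Theorem \ref{th:up}\\
Brownian $+$ Gaussian compound Poisson & $\delta^{-d/2+o(1)}$ & Example \ref{ex:P}\\
\hline
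\end{tabular}
\end{center}

\noindent{\bf Contributions}
\begin{enumerate}
\item We prove the upper bounds for stable-like noise with smooth drift and mean-field interaction (Theorem \ref{th:up}). The initial law may be atomic, singular or arbitrarily multimodal. For $\alpha\ge1$ the bound is $\delta^{-C}$, although Gronwall's inequality cannot give less than $\exp(c\delta^{-1/\alpha})$.
\item We prove that $\alpha=1$ is the exact threshold and find the exact exponent below it (Theorem \ref{th:low}). For $\alpha<1$, the probability flow of the linear fractional heat equation can imitate a kicked rotor.
\item We bound the error of every trajectory by the score error and the time step, and also by the self-consistent loss proposed in \cite{HLZ} (Theorem \ref{th:err}). The Lipschitz constant of the learned field never appears in an exponent.
\end{enumerate}

\noindent{\bf Related works:}

{\bf Error analysis of probability flows.}
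The estimates of \cite{BV,LWX,HLZ} control a Kullback--Leibler divergence by a training loss, or control trajectories through Gronwall's inequality. A stability estimate for L\'evy bridge flows is given in \cite{QWZ}. We know of no earlier polynomial trajectory bound for arbitrary data, and of no earlier lower bound for L\'evy flows.

{\bf Lipschitz transport along heat flows.}
The reversed Gaussian flow is the Kim--Milman map \cite{KM}. It is Lipschitz under convexity or regularity assumptions on the target \cite{MS,BP,St}. For an arbitrary measure in a ball of radius $R$, smoothed at scale $\sigma$, the bound of \cite{MS} is exponential in $R^2/\sigma^2$. Example \ref{ex:R} is the stable counterpart, and it is polynomial in $R/\sigma$.

{\bf Generative models with jumps.}
Empirical gains from jumps are reported in \cite{Yoon,LLHZ}. Hammani and Boyer \cite{HB} prove Wasserstein bounds for stochastic stable samplers by integrating a one-sided Lipschitz estimate, and they separate stable from Brownian models by their tails. Our separation concerns conditioning and holds on a compact state space.

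{\bf Sources of the methods.}
Following the field lines of a flux, instead of the trajectories of a velocity, is familiar from the Dacorogna--Moser flow \cite{DM} and from Poisson flow models \cite{PFGM}. The new point is that, for stable-like noise, the linearization along these lines is controlled pointwise by the density, although the flux is not. Lemma \ref{le:ker} is a variant of known heat kernel and gradient estimates \cite{BJ,MZ,Ham}. We prove it by conditioning on a subordinator, as in \cite{Zh}. Lemma \ref{le:rot} is a robust form of the classical large-kick argument for the standard map \cite{AA}.

\smallskip
Three remarks delimit the results.
\begin{itemize}
\item The advantage over Brownian noise concerns the backward map and the worst trajectory. We do not claim an advantage for the law of a typical sample.
\item The exponent $C$ depends on the dimension. It must grow at least linearly in $d$ (Example \ref{ex:S}).
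\item We do not analyze the optimization of the loss or its estimation from finitely many samples.
\end{itemize}

Section \ref{s2} fixes the model. Section \ref{s3} states and proves the three theorems. Section \ref{s4} treats four examples that complete the table and extend the main bound to $\R^d$, and Section \ref{s5} concludes.

\section{Probability Flow and Its Condition Number}\label{s2}

\subsection{McKean--Vlasov SDE with isotropic L\'evy noise}
Let $\T^d=\R^d/(2\pi\mathbb Z)^d$. Functions and measures on $\T^d$ are identified with periodic ones on $\R^d$, and flows are lifted to $\R^d$. For matrices, $|\cdot|$ is the operator norm. The Dirac mass at $x$ is $\dirac_x$.

Let $W$ be the Brownian motion with transition density $g_s(x)=(4\pi s)^{-d/2}e^{-|x|^2/4s}$. Let $S$ be an independent subordinator with drift $a\ge0$ and jump measure $\Pi$, so that
\[
\E e^{-\lambda S_t}=e^{-t(a\lambda+\phi(\lambda))},\qquad \phi(\lambda)=\int_0^\infty(1-e^{-\lambda s})\,\Pi(\mathrm{d}s).
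\]
The L\'evy process $Z_t=W_{S_t}$ has L\'evy measure $\nu(\mathrm{d}r)=\int g_s(r)\Pi(\mathrm{d}s)\d r$. Its generator is $a\Delta-\Psi$, where $\Psi$ has Fourier multiplier $\psi(\xi)=\phi(|\xi|^2)$. We consider
\begin{equation}\label{sde}
\mathrm{d}Y_t=u(Y_t,t)\d t+\mathrm{d}Z_t,\qquad u=b+K*p_t,\qquad p_t=\mathrm{Law}(Y_t),\qquad Y_0\sim\mu_0 .
\end{equation}
Here $b\in C^\infty(\T^d\times[0,1];\R^d)$, $K\in C^\infty(\T^d;\R^d)$, and $\mu_0$ is any probability measure. Picard iteration gives a unique solution. The spatial derivatives of $u$ are bounded independently of $\mu_0$.

\begin{assumption}[Jumps of index $\alpha$]\label{ass}
There are $\alpha\in(0,2)$ and $c_0,C_0>0$ such that
\[
c_0s^{-\alpha/2}\mathbf 1_{\{s\le1\}}\le\Pi([s,\infty))\le C_0s^{-\alpha/2}\qquad\text{for all }s>0 .
\]
\end{assumption}

This covers the isotropic stable noise $\psi(\xi)=|\xi|^\alpha$, the relativistic stable noises, and the symmetric normal inverse Gaussian noise ($\alpha=1$). Heavy tails are not required. The assumption implies $\phi(\lambda)\le C\lambda^{\alpha/2}$ for $\lambda>0$ and $\phi(\lambda)\ge c\lambda^{\alpha/2}$ for $\lambda\ge1$.

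Throughout, $c$ and $C$ are positive constants that may depend on $d,a,\Pi,b,K$. They never depend on $\mu_0$, on $\delta$, or on the time.

\subsection{L\'evy score and probability flux}
Let $\cJ_\nu p_t$ be the double integral in \eqref{intro}, defined as a limit over annuli in $r$. By the rotation and reflection invariance of $\nu$, its multiplier at $\xi\neq0$ is
\[
-i\int r\,\frac{1-\cos(r\cdot\xi)}{r\cdot\xi}\,\nu(\mathrm{d}r)=-\frac{i\xi}{|\xi|^2}\,\psi(\xi),
\]
and it annihilates constants. The L\'evy score of \cite{HLZ} is $-\cJ_\nu p/p$. Put
\[
\cJ=-a\nabla+\cJ_\nu,\qquad \cV[q]=b+K*q+\cJ q/q .
\]
The L\'evy--Fokker--Planck equation of \eqref{sde} is then
\begin{equation}\label{fpe}
\partial_tp=a\Delta p-\Psi p-\nabla\cdot(up)=-\nabla\cdot(\cV[p]\,p).
\end{equation}
We write $J=\cJ p$ for the flux of the noise and $V=\cV[p]=u+J/p$ for the velocity.

\subsection{Condition number}
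For all the noises considered here, $p$ is smooth and positive for $t>0$ (see Lemma \ref{le:ker}). Hence
\[
\partial_tX_{s,t}(x)=V(X_{s,t}(x),t),\qquad X_{s,s}(x)=x,
\]
defines diffeomorphisms that push $p_s$ forward to $p_t$, for $s,t\in(0,1]$ in either order. For $0<\delta\le1/2$ the \emph{condition number} is
\[
\Lambda(\delta)=\sup_{\mu_0}\ \sup_{s,t\in[\delta,1]}\ \sup_x|\nabla X_{s,t}(x)| .
\]

\section{Conditioning of the Flow: Bounds and Error Analysis}\label{s3}

\subsection{Upper bounds}

\begin{theorem}\label{th:up}
Under Assumption \ref{ass}, for every $d\ge1$ and $0<\delta\le1/2$,
\[
\Lambda(\delta)\le
\begin{cases}
\delta^{-C}, & a=0,\ 1\le\alpha<2,\\
\exp\big(C\log^2(1/\delta)\big), & a>0,\ 0<\alpha<2,\\
\exp\big(C\delta^{-(1-\alpha)/(2\alpha)}\big), & a=0,\ 0<\alpha<1 .
\end{cases}
\]
\end{theorem}

The threshold has a short explanation when $a=0$. Away from the origin, the transition density behaves like $t|x|^{-d-\alpha}$, and the kernel of an operator of order $\beta$ decays like $|x|^{-d-\beta}$. Such an operator, applied to $p$, is therefore dominated by $t^{-\beta/\alpha}p$ when $\beta\ge\alpha$. The flux has order $\alpha-1$ and is not dominated, which makes $\nabla V$ large. However, the linearized flow can be written using only derivatives of $J$. The derivative $\nabla J$ has order $\alpha$, and $\partial_tJ$ has order $2\alpha-1$. The latter is at least $\alpha$ exactly when $\alpha\ge1$.

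\subsection{Sharpness of the threshold}

\begin{theorem}\label{th:low}
Let $d\ge2$, $a=0$, $b=K=0$ and $\psi(\xi)=|\xi|^\alpha$ with $0<\alpha<1$. For every sufficiently small $\delta$ there are an initial law $\mu_0$ and a time $t\in[\delta,2\delta]$ such that
\[
\min\Big\{\int_{\T^d}|\nabla X_{\delta,t}|\,p_\delta\d x,\ \int_{\T^d}|\nabla X_{t,\delta}|\,p_t\d x\Big\}\ge\exp\big(c\,\delta^{-(1-\alpha)/(2\alpha)}\big).
\]
In particular, $\log\Lambda(\delta)\asymp\delta^{-(1-\alpha)/(2\alpha)}$.
\end{theorem}

The restriction $d\ge2$ is necessary. In one dimension $\partial_xX_{s,t}=p_s/(p_t\circ X_{s,t})$, which is polynomially bounded.

\subsection{Error analysis of learned flows}

\begin{theorem}\label{th:err}
Let Assumption \ref{ass} hold, and let $\mu_0$ be arbitrary.
\begin{enumerate}
\item[(i)] Let $t_0,t_1,\dots,t_n\in[\delta,1]$ be an increasing or decreasing grid of step $\Delta t$. Let $f$ be any field with $|f-V|\le\varepsilon$ at the grid times, and set $x_{j+1}=x_j+(t_{j+1}-t_j)f(x_j,t_j)$. Then, for every $x_0$,
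\[
|x_n-X_{t_0,t_n}(x_0)|\le\Lambda(\delta)\,(\varepsilon+\delta^{-C}\Delta t).
\]
\item[(ii)] Let $f$ be smooth on $\T^d\times[\delta,1]$, with $|f|+|\nabla f|\le M$ and $M\ge1$. Let $X^f$ be its flow, and let $q_t$ be the image of $p_\delta$ under $X^f_{\delta,t}$. Define the self-consistent loss
\[
\mathcal R=\int_\delta^1\!\int_{\T^d}|f-\cV[q_t]|^2q_t\d x\d t .
\]
Then
\[
\sup_{s,t\in[\delta,1]}\ \sup_x|X^f_{s,t}(x)-X_{s,t}(x)|\le\Lambda(\delta)\,\delta^{-C}M\,\mathcal R^{1/(2d+8)} .
\]
\end{enumerate}
For $a=0$ and $1\le\alpha<2$, all these constants are polynomial in $1/\delta$.
\end{theorem}

\begin{remark}
Up to a power of $\delta$, the factor $\Lambda(\delta)$ in (i) cannot be improved. Let $h=(4\|\nabla V\|_\infty)^{-1}$, the norm being taken over times in $[\delta,1]$. Then $h\ge\delta^C$ by \eqref{poly} below, and $|t-s|\ge h$ whenever $\|\nabla X_{s,t}\|_\infty>2$. Add $\varepsilon e_i$ to $V$ during the first $h$ units of time between $s$ and $t$. The derivative of the endpoint at $\varepsilon=0$ is $\pm(\nabla X_{s,t})Be_i$, where $|B-hI|\le h/2$. The norms of these $d$ vectors add up to at least $\frac h2|\nabla X_{s,t}|$. In the setting of Theorem \ref{th:low}, even the \emph{mean} trajectory error thus has a stretched exponential constant.
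\end{remark}

\subsection{Proof of Theorem \ref{th:up}}

We begin with the linearization. Write $D=\partial_t+u\cdot\nabla$ and $(\nabla u)_{ij}=\partial_ju_i$.

\begin{lemma}\label{le:lin}
Let $p>0$, $J$ and $u$ be smooth on $\R^d\times(0,1]$, with $|\nabla u|\le C$, and let $X$ be the flow of $V=u+J/p$. Let $\rho,\kappa$ be positive $C^1$ functions of $t$ with $\kappa\ge1/t$ and $|\frac{\mathrm d}{\mathrm dt}\log(\rho\kappa)|\le C/t$. Suppose that
\begin{equation}\label{hyp}
|\nabla p|\le C\rho^{-1}p,\qquad |Dp|+|\nabla J|\le C\kappa p,\qquad |DJ-(\nabla u)J|\le C\rho\kappa^2p .
\end{equation}
Then, with $C'$ depending only on $C$,
\[
|\nabla X_{s,t}(x)|\le\Big(1+\frac{|J|}{\rho\kappa p}\big(X_{s,t}(x),t\big)\Big)\exp\Big(C'\Big|\int_s^t\kappa(\tau)\d\tau\Big|\Big).
\]
\end{lemma}

\begin{proof}
Along the trajectory through $(x,s)$, solve the linear system
\begin{equation}\label{lift}
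\dot\eta=\Big(\nabla u+\frac{\nabla J}p\Big)\eta+\frac{DJ-(\nabla u)J}p\,\theta,\qquad
\dot\theta=\frac{\nabla p}p\cdot\eta+\frac{Dp}p\,\theta
\end{equation}
in $\R^d\times\R$, with $(\eta,\theta)(s)=(\xi_0,0)$. Put $w=J/p$. The quotient rule and the chain rule give
\[
\dot\eta-\dot\theta w=(\nabla V)\eta+\theta\big(Dw-(\nabla u)w\big),\qquad \dot w=Dw+(\nabla w)w .
\]
Hence $\xi=\eta-\theta w$ solves $\dot\xi=(\nabla V)\xi$, that is, $\xi(t)=\nabla X_{s,t}(x)\xi_0$. By \eqref{hyp}, the quantity $N=|\eta|+\rho\kappa|\theta|$ satisfies $|\dot N|\le C'\kappa N$ almost everywhere. Since $N(s)=|\xi_0|$ and $|\xi|\le(1+|w|/(\rho\kappa))N$, the claim follows.
\end{proof}

To verify \eqref{hyp}, set
\[
(m,\ell)=\begin{cases}(\alpha,\,1),&a=0,\\ \big(2,\sqrt{\log(e/t)}\big),&a>0,\end{cases}
\qquad \sigma=t^{1/m},\qquad \rho=\sigma/\ell,\qquad \omega=\rho^{-m}=\ell^m/t .
\]
For $r>0$ let $n_r(z)=(r+|z|)^{-d-\alpha}$.

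\begin{lemma}\label{le:ker}
Under Assumption \ref{ass}, $p$ is smooth on $\T^d\times(0,1]$, and
\[
ct\le p_t\le C\sigma^{-d},\qquad |\nabla^kp_t|\le C_k\rho^{-k}p_t\quad(k\ge1),\qquad n_\rho*p_t\le C\omega p_t .
\]
\end{lemma}

\begin{proof}
We regard $u$ as a given field. It suffices to treat $t\le t_*$ for a small constant $t_*$, because for larger $t$ we may restart from the law at time $t-t_*$. Smoothness in time follows from the spatial bounds and \eqref{fpe}.

{\bf (Step 1.) A formula for the density.}
Fix $Y_0=y$ and work on $\R^d$. Write $W_v=B_v+(v/S_t)G$ for $0\le v\le S_t$, where $G=W_{S_t}$. Given $S$, the vector $G$ has density $g_{S_t}$ and is independent of the bridge $B$. By scaling, $B^*=S_t^{-1/2}\sup|B|$ is independent of $S$, and its law does not depend on $t$. It has all moments, and $\mathbb P(B^*\le1)>0$.

Given $S$ and $B$, we have $Y_t=F(G)$, where $F(G)$ is the value at $\tau=t$ of the solution of
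\[
x_\tau=y+\int_0^\tau u(x_{\tau'},\tau')\d\tau'+B_{S_\tau}+\frac{S_\tau}{S_t}G .
\]
Let $\bar y$ be the value at time $t$ of the solution without noise. Since $0\le S_\tau/S_t\le1$ and $B_{S_t}=0$, Gronwall's inequality gives
\[
|\nabla F-I|\le Ct,\qquad |\nabla^kF|\le C_k\quad(k\ge1),\qquad |F(0)-\bar y|\le Ct\,S_t^{1/2}B^* .
\]
Choose $t_*$ with $Ct_*\le1/2$. Then $F$ has an inverse $H$ whose derivatives are bounded by constants, and $\det\nabla H\asymp1$. The density of $Y_t$ is
\[
q(x)=\E\big[g_{S_t}(H(x))\det\nabla H(x)\big].
\]
With $z=x-\bar y$ and $\zeta=S_t^{-1/2}|H(x)|$, we have
\begin{equation}\label{zeta}
S_t^{-1/2}|z|\le2\zeta+B^*,\qquad \zeta\le2S_t^{-1/2}|z|+B^* .
\end{equation}

{\bf (Step 2.) Upper bounds.}
Differentiation gives
\begin{equation}\label{dq}
|\nabla^kq(x)|\le C_k\,\E\big[(1+S_t^{-k/2})(1+\zeta)^kS_t^{-d/2}e^{-\zeta^2/4}\big].
\end{equation}
Let $Q_k$ be the same expectation with $e^{-\zeta^2/8}$ in place of $e^{-\zeta^2/4}$. By \eqref{zeta} and the moments of $B^*$,
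\[
Q_k\le C_k\sum_{j\in\{0,k\}}\E\big[S_t^{-(d+j)/2}(1+S_t^{-1/2}|z|)^{-d-j-2}\big].
\]
For $|z|\le\sigma$ we use
\[
\E S_t^{-\gamma}=\frac1{\Gamma(\gamma)}\int_0^\infty\lambda^{\gamma-1}e^{-t(a\lambda+\phi(\lambda))}\d\lambda\le C_\gamma\sigma^{-2\gamma},\qquad\gamma>0 .
\]
For $|z|>\sigma$, the $j$th term is at most $|z|^{-d-j}\,\E\min(1,S_t/|z|^2)$, and
\[
\E\min(1,S_t/|z|^2)\le2\E\big(1-e^{-S_t/|z|^2}\big)\le2t\big(a|z|^{-2}+\phi(|z|^{-2})\big)\le C(\sigma/|z|)^\alpha .
\]
Therefore
\begin{equation}\label{Qk}
|\nabla^kq|\le C_kQ_k\le C_k\sigma^{\alpha-k}n_\sigma(z)\qquad(k\ge0).
\end{equation}
If $a>0$, then $S_t\ge at$, and we split \eqref{dq} at $\zeta=3\ell$. On $\{\zeta>3\ell\}$ we have $e^{-\zeta^2/8}\le t$, so $|\nabla^kq|\le C_k\rho^{-k}q+C_ktQ_k$. If $a=0$, then $\sigma^\alpha=t$. In both cases,
\begin{equation}\label{dq2}
|\nabla^kq|\le C_k\rho^{-k}\big(q+t\,n_\sigma(z)\big).
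\end{equation}

{\bf (Step 3.) Lower bound.}
Let $|z|\le\pi\sqrt d$ and $r=\min(1,\sigma+|z|)$, so that $tr^{-\alpha}\le1$. For a large constant $A$, Assumption \ref{ass} gives $\Pi([r^2,Ar^2])\ge cr^{-\alpha}$ and $t\,\Pi([r^2,\infty))\le C$. Thus, with probability at least $ctr^{-\alpha}$, the subordinator has exactly one jump of size at least $r^2$ before time $t$, and that jump is at most $Ar^2$.

The rest of $S_t$ is independent of these jumps and has mean at most $at+Ctr^{2-\alpha}\le Cr^2$. By Markov's inequality,
\[
\mathbb P\big(r^2\le S_t\le Cr^2,\ B^*\le1\big)\ge ctr^{-\alpha}.
\]
On this event $\zeta\le C$ by \eqref{zeta}. Hence $q(x)\ge ctr^{-d-\alpha}\ge ct\,n_\sigma(z)$.

{\bf (Step 4.) Periodization.}
The sum of $n_\sigma$ over the lattice translates of a point is comparable to its largest term, and that term is at least $c$. Let $\bar\mu$ be the image of $\mu_0$ under $y\mapsto\bar y$, and let $\bar p=n_\sigma*\bar\mu$, so that $c\le\bar p\le C\sigma^{-d-\alpha}$. Summing over translates and integrating in $y$, we obtain from \eqref{Qk}, \eqref{dq2} and Step 3
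\[
ct\,\bar p\le p_t\le C\sigma^\alpha\bar p,\qquad |\nabla^kp_t|\le C_k\rho^{-k}(p_t+t\bar p)\le C_k\rho^{-k}p_t .
\]
Finally, $n_\rho*n_\sigma(z)\le C\rho^{-\alpha}n_\sigma(z)$. This is clear for $|z|\le\sigma$. For $|z|>\sigma$, split the integral at distance $|z|/2$ from the origin and use $\int n_r=Cr^{-\alpha}$ and $\rho\le\sigma$. It follows that $n_\rho*p_t\le C\ell^\alpha\bar p\le C\omega p_t$.
\end{proof}

An operator $T$ on $\T^d$ is said to have \emph{order} $\beta$ if it annihilates constants and its multiplier extends to a function with $|\nabla^k\widehat T(\xi)|\le C_k|\xi|^{\beta-k}$ for $|\xi|\ge1/2$ and all $k$. It then also has every larger order. A smooth dyadic partition of $\{|\xi|\ge1\}$ gives $Tf=\sum_{j\ge0}T_j*f$. The kernels $T_j$ are functions on $\R^d$ with vanishing moments of all orders, and
\begin{equation}\label{LP}
|T_j(r)|\le C_N2^{j(d+\beta)}(1+2^j|r|)^{-N}\qquad\text{for every }N .
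\end{equation}

\begin{lemma}\label{le:op}
If $T$ has order $\beta\in[\alpha,3)$ and $v\in C^\infty(\T^d)$, then $|T(vp_t)|\le C\|v\|_{C^3}\,\omega\rho^{\alpha-\beta}p_t$.
\end{lemma}

\begin{proof}
Assume $\|v\|_{C^3}=1$ and fix $x$. Use a cutoff at scale $\rho$ to write $vp_t=f_1+f_2$ on $\R^d$, where $f_1$ is supported in $B(x,\rho)$, $f_2$ vanishes on $B(x,\rho/2)$, and $|f_2|\le p_t$.

Since $|\nabla\log p_t|\le C/\rho$, we have $p_t\le Cp_t(x)$ on $B(x,\rho)$. Hence $|\nabla^kf_1|\le C\rho^{-k}p_t(x)$ for $k\le3$. By \eqref{LP}, the vanishing moments and Taylor's formula,
\[
\sum_j|T_j*f_1(x)|\le Cp_t(x)\sum_j2^{j\beta}\min\big(1,(2^j\rho)^{-3}\big)\le C\rho^{-\beta}p_t(x).
\]
This suffices because $\omega\rho^\alpha\ge1$. For $|r|\ge\rho/2$, \eqref{LP} gives $\sum_j|T_j(r)|\le C|r|^{-d-\beta}\le C\rho^{\alpha-\beta}n_\rho(r)$. The contribution of $f_2$ is thus at most $C\rho^{\alpha-\beta}(n_\rho*p_t)(x)$, and Lemma \ref{le:ker} applies.
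\end{proof}

\begin{proof}[Proof of Theorem \ref{th:up}]
From $y^ke^{-y}\le k!\,(1-e^{-y})$ we get $|\phi^{(k)}(\lambda)|\le k!\,\lambda^{-k}\phi(\lambda)$ for $k\ge1$. Hence $\Psi$, $\cJ_\nu$ and $\partial_i\cJ_\nu$ have order $\alpha$. The operator $\cJ_\nu\Psi$ has order $\max(\alpha,2\alpha-1)$, and $\Delta\cJ_\nu=\nabla\Psi$ has order $\alpha+1$. By \eqref{fpe},
\begin{align*}
Dp&=a\Delta p-\Psi p-(\nabla\cdot u)p,\\
\partial_tJ&=-a^2\nabla\Delta p+2a\nabla\Psi p-\cJ_\nu\Psi p+a\nabla\nabla\cdot(up)-\cJ_\nu\nabla\cdot(up).
\end{align*}
Apply Lemma \ref{le:ker} to the local terms and Lemma \ref{le:op} to the others. This gives
\begin{equation}\label{key}
|Dp|+|J|+|\nabla J|\le C\omega p,\qquad |\partial_tJ|\le C\omega\rho^{-(m-1)_+}p .
\end{equation}

Take $\kappa=\omega$ if $m\ge1$, and $\kappa=\rho^{-(m+1)/2}$ if $m<1$. In both cases $\kappa\ge\omega\ge1/t$ and $\rho\kappa^2=\omega\rho^{-(m-1)_+}\ge\omega$. So \eqref{hyp} holds, and $|J|\le C\rho\kappa^2p$. Lemma \ref{le:lin} yields
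\[
\Lambda(\delta)\le C\kappa(\delta)\exp\Big(C\int_\delta^1\kappa(t)\d t\Big).
\]
In the three cases of the theorem, $\kappa(t)$ equals $1/t$, $\log(e/t)/t$ and $t^{-(1+\alpha)/(2\alpha)}$ respectively. Integration completes the proof.
\end{proof}

By \eqref{fpe}, $\partial_t(K*p)$ is bounded. Thus \eqref{key} and Lemma \ref{le:ker} also give
\begin{equation}\label{poly}
|V|+|\nabla V|+|\partial_tV|\le\delta^{-C},\qquad p\ge c\delta\qquad\text{on }\T^d\times[\delta,1].
\end{equation}

\subsection{Proof of Theorem \ref{th:low}}

We use two standard facts. Let $d\ge2$ and $0\le\beta<2$, and let $\cJ^\beta$ have multiplier $-i\xi|\xi|^{\beta-2}$. This operator is minus the gradient of a periodic Riesz potential, or of the Green function when $\beta=0$. Hence, near the origin, its kernel is
\begin{equation}\label{riesz}
c_\beta\,x|x|^{-d-\beta}+\text{a smooth function},\qquad c_\beta>0;
\end{equation}
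see \cite[Chapter VII]{SW}.

Second, let $a=0$, $u=0$ and $\psi=|\xi|^\alpha$. Each derivative of $p$ or $J$ is obtained from $\mu_0$ by an operator satisfying \eqref{LP} uniformly in $t\ge0$. So, off the support of $\mu_0$, both are smooth up to $t=0$, and at $t=0$
\begin{equation}\label{t0}
p=0,\qquad J=\cJ^\alpha\mu_0,\qquad \partial_tp=-\nabla\cdot\cJ^\alpha\mu_0,\qquad \partial_tJ=-\cJ^{2\alpha}\mu_0\quad(\text{the last for }\alpha<1).
\end{equation}

The next lemma contains the dynamics. In the $(\varphi,P)$ plane use the coordinates $U=\varphi+\pi P$ and $\bar U=\varphi-\pi P$. Let $\mathcal B=\{|U|\le2\pi,\ |\bar U|\le2\pi+1\}$. A \emph{crossing} is a path in $\mathcal B$ that joins the sides $U=-2\pi$ and $U=2\pi$.

\begin{lemma}\label{le:rot}
There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\chi\ge0$ be continuous and $2\pi$-periodic, with $\int_{-\pi}^\pi\chi=1$ and $\int_{-\pi}^\pi|\vartheta|\chi(\vartheta)\d\vartheta\le\varepsilon_0$. Consider a continuous one-parameter family of solutions of
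\begin{equation}\label{rotor}
\frac{\mathrm d\varphi}{\mathrm d\vartheta}=(1+E_1)P+E_2,\qquad \frac{\mathrm dP}{\mathrm d\vartheta}=\pm5\chi(\vartheta)\sin\varphi+E_3,\qquad |E_i|\le\varepsilon_0 ,
\end{equation}
with a fixed sign. Suppose that they start within $\varepsilon_0$ of $\vartheta=-\pi$ and that their initial values form a crossing. Then there are two parameter intervals, with disjoint interiors, on each of which the values at $\vartheta=\pi$ form a crossing.
\end{lemma}

\begin{proof}
All implied constants are absolute. Along each solution $P=O(1)$, so $\varphi$ is $O(1)$-Lipschitz. If $P_0$ is the initial value, it follows that
\[
P(\vartheta)=P_0\pm5\sin\varphi(0)\int_{-\pi}^\vartheta\chi+O(\varepsilon_0).
\]
The $L^1(-\pi,\pi)$ distance between $\int_{-\pi}^\vartheta\chi$ and $\mathbf 1_{\{\vartheta>0\}}$ is at most $\varepsilon_0$. Integrating the first equation therefore gives $\varphi(0)=U+O(\varepsilon_0)$ and $\varphi(\pi)=\varphi(0)+\pi P(\pi)+O(\varepsilon_0)$, where $(U,\bar U)$ is the initial point. For small $\varepsilon_0$, the final point $(U^+,\bar U^+)$ satisfies
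\[
|\bar U^+-U|\le1,\qquad |U^+-(2U-\bar U\pm10\pi\sin U)|\le1 .
\]
Thus $|\bar U^+|\le2\pi+1$ always. Traversed from $U=-2\pi$, the crossing meets $U=-\pi/2$, $\pi/2$ and $3\pi/2$ in this order. At these three points $|U^+|\ge5\pi-2>2\pi$, with alternating signs. The intermediate value theorem gives the two intervals.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
We may assume $d=2$. Indeed, if the initial law is uniform in the other coordinates, the flow is the planar flow times the identity. Since $V=J/p$ is unchanged when $\mu_0$ is multiplied by a constant, we normalize $\mu_0$ only at the end.

{\bf (Step 1.) A zero of the flux that moves in time.}
Let $\mu_1=\dirac_{-re_1}+M\dirac_{2re_1}$, with density $p^{(1)}$ and flux $J^{(1)}$. By the reflection $x_2\mapsto-x_2$, the vector $J^{(1)}(0,t)$ is parallel to $e_1$ and $\nabla J^{(1)}(0,t)$ is diagonal. By \eqref{riesz} and \eqref{t0}, we can choose $M$ so that $J^{(1)}(0,0)=0$, and $M\to2^{1+\alpha}$ as $r\to0$. Then
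\[
\partial_tJ^{(1)}(0,0)=-c_{2\alpha}r^{-1-2\alpha}\big(1-2^{-\alpha}+o(1)\big)e_1 .
\]
To leading order, each atom contributes to $\nabla J^{(1)}(0,0)$ a positive multiple of $\mathrm{diag}(-1-\alpha,1)$. Fix $r$ so small that, at $(x,t)=(0,0)$,
\[
\nabla J^{(1)}=A=\mathrm{diag}(A_1,A_2),\quad A_1<0<A_2,\qquad \partial_tJ^{(1)}=\gamma e_1\ne0,\qquad \partial_tp^{(1)}=N_0>0 .
\]
Put $x=\delta z$ and $t=\delta\tau$, and let a tilde denote division by $\delta$. As $\delta\to0$,
\begin{equation}\label{lim}
\tilde J^{(1)}\to Az+\gamma\tau e_1,\qquad \tilde p^{(1)}\to N_0\tau\qquad\text{in }C^1_{\rm loc}\text{ with respect to }(z,\tau).
\end{equation}

{\bf (Step 2.) The initial law.}
Fix a normalized Fej\'er kernel $\chi$ satisfying the hypothesis of Lemma \ref{le:rot}, and let $Q=\max\chi$. Put $\mathbf e=(1,1)$, $\lambda_0=2^{\alpha/2}$ and
\[
v=-\frac{\gamma(N_0+Q)}{A_1-A_2}\neq0,\qquad z^0=A^{-1}\big((v,-v)-\gamma e_1\big),\qquad \Omega=\big(|\gamma|e^{-\lambda_0}/5\big)^{1/2}.
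\]
Let $\Gamma(z,\tau)=\mathbf e\cdot\tilde J^{(1)}$. Its limit in \eqref{lim} vanishes at $(z^0,1)$ and has a nonzero $z$-gradient. Hence there are points $z^\delta\to z^0$ with $\Gamma(z^\delta,1)=0$. Define
\[
k=\lceil\delta^{-1/\alpha}\rceil,\qquad h=\frac1{k\delta}\sim\delta^{(1-\alpha)/\alpha},\qquad l=\Big\lceil\frac{\Omega}{v\delta\sqrt h}\Big\rceil .
\]
Since $\alpha<1$, we have $h\to0$ and $l/k=O(\sqrt h)$. Introduce the phases
\[
\varphi=k\,\mathbf e\cdot(x-\delta z^\delta)=\frac{\mathbf e\cdot(z-z^\delta)}h,\qquad \vartheta=l(x_1-\delta z^\delta_1)-\pi ,
\]
and take the nonnegative periodic measure
\[
\mu_0=\mu_1+\delta\big(Q+\chi(\vartheta)\sin\varphi\big)\d x .
\]
The oscillating term consists of a fixed number of Fourier modes, with $|\xi|=\sqrt2\,k(1+o(1))$. For these modes $t|\xi|^\alpha\to\lambda_0\tau$ and $|\xi|^{\alpha-1}=O(h)$. Therefore, locally uniformly in $(z,\tau)$,
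\begin{equation}\label{field}
\tilde p=N_0\tau+Q+e^{-\lambda_0\tau}\chi(\vartheta)\sin\varphi+o(1),\qquad \tilde J=\tilde J^{(1)}+O(h).
\end{equation}

{\bf (Step 3.) Reduction to \eqref{rotor}.}
After a change of parameter, the trajectories solve $z'=\tilde J$, $\tau'=\tilde p$. Let $\mathcal U$ be the ball of radius $r_0<1/2$ about $(z^0,1)$. We write $E$ for any quantity bounded on $\mathcal U$ by $Cr_0+o(1)$, with $C$ independent of $r_0$. By \eqref{lim} and \eqref{field},
\[
z'=(v,-v)+E,\qquad \tau'=N_0+Q+e^{-\lambda_0}\chi(\vartheta)\sin\varphi+E .
\]
The choice of $v$ cancels the constant terms in
\[
\Gamma'=(A_1-A_2)v+\gamma\tau'+E=\gamma e^{-\lambda_0}\chi(\vartheta)\sin\varphi+E .
\]
Moreover, $\varphi'=\Gamma/h+O(1)$ and $\vartheta'=\Omega h^{-1/2}(1+E)$. Set $P=\Gamma/(\Omega\sqrt h)$ and use $\vartheta$ as the independent variable. Then
\[
\frac{\mathrm d\varphi}{\mathrm d\vartheta}=(1+E)P+E,\qquad \frac{\mathrm dP}{\mathrm d\vartheta}=5\,\mathrm{sgn}(\gamma)\,\chi(\vartheta)\sin\varphi+E .
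\]
Fix $r_0$ small, and then take $\delta$ small. Then \eqref{rotor} holds in $\mathcal U$, and there we also have $|V|\le C$ and $|V_1|\ge c$.

{\bf (Step 4.) Exponential stretching.}
Start at $\tau=1$ in the rectangle $|z_1-z_1^\delta|\le h$, $|z_2-z_2^\delta|\le8h$. There $P=O(\sqrt h)$ and $\vartheta=-\pi+O(\sqrt h)$. On each vertical segment $\varphi$ covers $[-7,7]$, so the segment contains a crossing.

The field $(\tilde J,\tilde p)$ is bounded on $\mathcal U$. Hence all these trajectories stay in $\mathcal U$ until $\vartheta=(2n-1)\pi$, where $n=\lfloor ch^{-1/2}\rfloor$. Let $U_n(z)$ be the value of $U$ at that moment. Applying Lemma \ref{le:rot} $n$ times shows that $U_n$ has total variation at least $4\pi\,2^n$ on each vertical segment.

The function $U$ of $(z,\tau)$ has gradient $O(1/h)$. The section $\{\vartheta=(2n-1)\pi\}$ is a level set of $z_1$, and it is crossed with $|V_1|\ge c$ and $|V|\le C$. The implicit function theorem therefore gives
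\[
|\nabla U_n(z)|\le Ch^{-1}\sup_{\delta\le t\le2\delta}|\nabla X_{\delta,t}(\delta z)| .
\]
Integrating over the rectangle, we obtain $\int_{\T^2}\sup_t|\nabla X_{\delta,t}|\d x\ge c\,\delta^2h^22^n$. By \eqref{poly},
\[
\sup_{\delta\le t\le2\delta}|\nabla X_{\delta,t}|\le1+\delta^{-C}\int_\delta^{2\delta}|\nabla X_{\delta,t}|\d t .
\]
So some $t\in[\delta,2\delta]$ satisfies $\int|\nabla X_{\delta,t}|\d x\ge\delta^C2^n$.

Now normalize $\mu_0$. Since $p_\delta\ge c\delta$ and $n\asymp\delta^{-(1-\alpha)/(2\alpha)}$, the forward bound follows. An invertible $2\times2$ matrix $L$ satisfies $|L^{-1}|=|L|/|\det L|$, and $\det\nabla X_{\delta,t}=p_\delta/(p_t\circ X_{\delta,t})$. Hence
\[
\int|\nabla X_{t,\delta}|\,p_t\d x=\int|\nabla X_{\delta,t}|\,(p_t\circ X_{\delta,t})\d x\ge c\delta\int|\nabla X_{\delta,t}|\d x ,
\]
which gives the backward bound.
\end{proof}

\subsection{Proof of Theorem \ref{th:err}}

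\begin{proof}
(i) By \eqref{poly} and Taylor's formula, $|x_{j+1}-X_{t_j,t_{j+1}}(x_j)|\le\varepsilon\Delta t+\delta^{-C}\Delta t^2$. Insert this in
\[
x_n-X_{t_0,t_n}(x_0)=\sum_{j<n}\big[X_{t_{j+1},t_n}(x_{j+1})-X_{t_{j+1},t_n}\big(X_{t_j,t_{j+1}}(x_j)\big)\big]
\]
and use $n\Delta t\le1$.

(ii) Put $e=f-\cV[q]$. Then $q$ solves the linear equation in \eqref{fpe} with drift $u+e+K*(q-p)$. Let $\varphi$ be smooth and $1$-Lipschitz, and let $\varphi_s(y)$ be the expectation of $\varphi$ at time $t$ for the SDE with drift $u$ started from $y$ at time $s$. The noise is additive, so $\varphi_s$ is smooth and $|\nabla\varphi_s|\le C$. The backward Kolmogorov equation gives
\[
\int\varphi\,(q_t-p_t)\d x=\int_\delta^t\!\int\nabla\varphi_s\cdot\big(e+K*(q_s-p_s)\big)q_s\d x\d s .
\]
Since $|K*(q_s-p_s)|\le CW_1(q_s,p_s)$, Gronwall's inequality yields $W_1(q_t,p_t)\le C\mathcal R^{1/2}$ for all $t\in[\delta,1]$. Here $W_1$ is the Wasserstein distance.

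Next let $g=f-V$. By \eqref{poly}, $|g|+|\nabla g|\le M'$ with $M'=M+\delta^{-C}$. Fix $t$ with $g(\cdot,t)\not\equiv0$, let $|g|$ be maximal at $x_*$, and set $r=|g(x_*)|/(2M')\le1/2$. Let $\zeta$ be the unit vector $g(x_*)/|g(x_*)|$ times a standard bump of height one supported in $B(x_*,r)$. Then $\int\zeta\cdot g\,p\ge c\delta M'r^{d+1}$. On the other hand,
\[
gp=(u-f)(q-p)+eq+q\,K*(q-p)+\cJ(q-p).
\]
The operator $\nabla\cJ^*$ has order $2$, so $|\nabla\cJ^*\zeta|\le C\|\zeta\|_{C^3}\le Cr^{-3}$. Testing the identity against $\zeta$ gives
\[
c\delta M'r^{d+1}\le CM'r^{-3}\Big(\mathcal R^{1/2}+\int|e|\,q_t\d x\Big).
\]
Solve for $r$, integrate in $t$, and apply Jensen's inequality. The result is
\[
\int_\delta^1\|g(\cdot,t)\|_\infty\d t\le\delta^{-C}M\mathcal R^{1/(2d+8)}.
\]
Finally, differentiating $\tau\mapsto X_{\tau,t}(X^f_{s,\tau}(x))$ gives
\[
X^f_{s,t}(x)-X_{s,t}(x)=\int_s^t\nabla X_{\tau,t}\big(X^f_{s,\tau}(x)\big)\,g\big(X^f_{s,\tau}(x),\tau\big)\d\tau ,
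\]
and the claim follows.
\end{proof}

\section{Examples}\label{s4}

In this section $b=K=0$ and $d\ge2$.

\begin{example}[Brownian noise]\label{ex:B}
This classical case is included for comparison. For $\Pi=0$ and $a=1$,
\[
\nabla V=-\nabla^2\log p_t=\frac{I}{2t}-\frac{\mathrm{Cov}(Z_t\mid Y_t=x)}{4t^2}.
\]
The forward maps are therefore $\sqrt{t/s}$-Lipschitz. On the torus the covariance is bounded, so $\Lambda(\delta)\le e^{C/\delta}$. For $\mu_0=\dirac_0$ and small $\delta$, the Jacobian determinant $p_1/(p_\delta\circ X_{1,\delta})$ of the backward map reaches $e^{c/\delta}$. Hence $\log\Lambda(\delta)\asymp1/\delta$.
\end{example}

\begin{example}[Brownian noise with finitely many jumps]\label{ex:P}
Let $a>0$ and $\Pi=\lambda\dirac_{s_0}$, so that centered Gaussian jumps arrive at rate $\lambda>0$. We claim that, for small $\delta$,
\begin{equation}\label{cp}
c\big(\delta\log(1/\delta)\big)^{-d/2}\le\log\Lambda(\delta)\le C\delta^{-d/2}\log(1/\delta),
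\end{equation}
and that the lower bound holds in each time direction. Thus arbitrarily rare jumps destroy the forward stability of Example \ref{ex:B}.

Conditioning on the number of jumps gives $p_t=e^{-\lambda t}G_t+R_t$, where $G_t=g_{at}*\mu_0$, $R_t\ge ct$ and $\|R_t\|_{C^k}\le C_kt$. Also $\Psi p=\lambda(p-g_{s_0}*p)$ and $\cJ_\nu=\cJ^0\Psi$.

For the lower bound take $\mu_0=\frac12(\dirac_{re_1}+\dirac_{-re_1})$ with $r^2=A\delta\log(1/\delta)$. If $A$ is large, then $|\nabla^kG_t(0)|\le C\delta$ for $k\le2$ and $0<t\le2\delta$. Since $\partial_t\cJ^0G_t=a\nabla G_t$, formula \eqref{riesz} gives, for $t\in[\delta,2\delta]$,
\[
\nabla J(0,t)=\lambda e^{-\lambda t}c_d\,r^{-d}(I-d\,e_1\otimes e_1)+O(1),\qquad p_t(0)\asymp\delta ,
\]
with $c_d>0$. By symmetry the origin is a fixed point, and $\nabla V(0,t)=\nabla J(0,t)/p_t(0)$ is diagonal. Its second entry is at least $cr^{-d}/\delta$, and its first is at most $-cr^{-d}/\delta$. Hence $\nabla X_{\delta,2\delta}(0)$ and its inverse both have norm at least $\exp(cr^{-d})$.

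For the upper bound let $\ell^2=\log(e/t)$, $\rho=\sqrt t/\ell$ and $\kappa=\ell^2t^{-1-d/2}$. Split the Gaussian kernel at distance $A\ell\sqrt t$ with $A$ large. For $k\le3$, the near part contributes at most $C\rho^{-k}G_t$ to $|\nabla^kG_t|$, and the far part at most $Ct$. So $|\nabla^kp|\le C\rho^{-k}p$. If $T$ has order $0$, then \eqref{LP} gives
\[
|Tp|\le C\sum_{j\ge0}\min\big(\|p\|_\infty,2^{-j}\|\nabla p\|_\infty\big)\le C\ell^2t^{-d/2}\le C\kappa p .
\]
The formulas preceding \eqref{key} now give $|\partial_tp|+|J|+|\nabla J|\le C\kappa p$ and $|\partial_tJ|\le C(\rho^{-3}+\kappa)p\le C\rho\kappa^2p$. Lemma \ref{le:lin} yields \eqref{cp}.
\end{example}

\begin{example}[Stable noise on the torus]\label{ex:S}
Let $a=0$ and $\psi=|\xi|^\alpha$. Take $\mu_0=\frac12(\dirac_{re_1}+\dirac_{-re_1})$ with $r$ small and fixed. The origin is again a fixed point with diagonal linearization. By \eqref{riesz} and \eqref{t0},
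\[
\lim_{t\to0}t\,\partial_1V_1(0,t)=-\frac{d+\alpha-1}\alpha+O(r^{d+\alpha}).
\]
Integrating from $1$ down to $\delta$ and then letting $r\to0$ gives
\[
\liminf_{\delta\to0}\frac{\log\Lambda(\delta)}{\log(1/\delta)}\ge\frac{d+\alpha-1}{\alpha}.
\]
So $\log\Lambda(\delta)\asymp\log(1/\delta)$ for $1\le\alpha<2$.

No bound on $\nabla V$ could prove Theorem \ref{th:up}. Take $\mu_0\propto\dirac_0+\delta(1+\sin kx_1)\d x$ with $k=\lceil\delta^{-1/\alpha}\rceil$. Near $re_1$, and for $t\in[\delta,2\delta]$, we have $J_1\asymp1$, $|\nabla J|\le C$ and $p\asymp\delta$, while $\partial_1p$ oscillates with amplitude of order $k\delta$. Thus $\partial_1V_1$ takes values of order $k/\delta$ with both signs. Even the one-sided Gronwall bound is then at least $\exp(c\delta^{-1/\alpha})$, in each time direction.
\end{example}

\begin{example}[Stable generative models on $\R^d$]\label{ex:R}
Let $1\le\alpha<2$, let $\pi_t$ be the isotropic stable density on $\R^d$, and let $p_t=\pi_t*\mu_0$, where $\mu_0$ is any law supported in $\{|x|\le R\}$. Then $J=j_t*\mu_0$ with $j_t(x)=x\pi_t(x)/(\alpha t)$. Up to a rescaling of space and time, $V=J/p$ is the deterministic sampler of \cite{Yoon}. We claim that, for $0<s<t$,
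\begin{equation}\label{Rd}
\max\big(\|\nabla X_{s,t}\|_\infty,\|\nabla X_{t,s}\|_\infty\big)\le C\big(1+Rs^{-1/\alpha}\big)(t/s)^C,\qquad C=C(d,\alpha).
\end{equation}

By scaling we may assume $t\le1$. With $\sigma=t^{1/\alpha}$, the stable density satisfies $\pi_t\asymp t\,n_\sigma$ and $|\nabla\pi_t|\le C\pi_t/(\sigma+|x|)$ \cite{BJ}. Hence $|\partial_t\pi_t|+|\nabla j_t|\le C\pi_t/t$. The Fourier transform of $\partial_tj_t$ is $i\xi|\xi|^{2\alpha-2}e^{-t|\xi|^\alpha}$. A dyadic decomposition as in \eqref{LP}, now over all $j\in\mathbb Z$, gives
\[
|\partial_tj_t|\le C(\sigma+|x|)^{-d-2\alpha+1}\le C\sigma t^{-2}\pi_t ,
\]
where the last step uses $\alpha\ge1$. After convolution with $\mu_0$, \eqref{hyp} holds with $\rho=\sigma$ and $\kappa=1/t$.

Since $|V|\le(|x|+R)/t$, the flow is global, and the prefactor in Lemma \ref{le:lin} is at most $1+3R/\sigma$ on $\{|x|\le2R\}$. On $\{|x|\ge2R\}$ we have $|\nabla p|\le Cp/|x|$, and so $|\nabla V|\le C/t$ directly. There $x\cdot V>0$, so a trajectory crosses $\{|x|=2R\}$ at most once. Applying Lemma \ref{le:lin} to the inner piece and Gronwall's inequality to the outer piece proves \eqref{Rd}.

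For $\alpha=1$ the flow is the Poisson flow of \cite{PFGM}, and the exponents are explicit. Here $(j_t,\pi_t)$ is a multiple of $z/|z|^{d+1}$ with $z=(x,t)$. The matrix of \eqref{lift} is therefore $1/t$ times an average of matrices $I-(d+1)\,z\otimes z/|z|^2$, and its spectrum lies in $[-d/t,1/t]$. Consequently, for all $s,t>0$,
\[
|\nabla X_{s,t}(x)|\le\sqrt{1+|V(X_{s,t}(x),t)|^2}\ \max\big\{t/s,\ (s/t)^d\big\}.
\]
\end{example}

\section{Conclusions}\label{s5}

The small jumps of the noise decide whether its probability flow can be followed stably. Pure-jump noise of index $\alpha\in[1,2)$ gives flow maps that are polynomially bi-Lipschitz for every initial law, and hence trajectory error bounds with polynomial constants. This property fails for Brownian noise, for Brownian noise with Gaussian compound Poisson jumps, and for stable noise with $\alpha<1$.

Three questions remain open: the exact polynomial exponent for $\alpha\in[1,2)$, whether the square on the logarithm is needed when $a>0$, and the corresponding classification for anisotropic noise and singular interactions.

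\end{document}
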